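\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\Sg}{\mathsf{S}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\hW}{\widehat{\mathbf{W}}}
\newcommand{\Proj}{\bm{\Pi}}

\begin{document}

\title{Image space compression for low-rank signal estimation:\\
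Gauss--Newton steps of polylogarithmic cost\\ in the series length after preprocessing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the weighted least-squares approximation of a time series of length $N$ by a series of rank $r$. For autoregressive noise of order $p$, an iteration of the modified Gauss--Newton method of Zvonarev and Golyandina takes $O(Nr^2+Np^2+rN\log N)$ flops. It inverts a matrix with condition number of order $N^t$, where $t$ is the largest multiplicity of a characteristic root on the unit circle. We show that, after one preprocessing of the data in $\tO(N)$ bit operations, each step can be calculated in $\tO(r^2)$ bit operations, for all $p$ and $t$. The calculated step is exact for a series and a recurrence within $\eps$ of the given ones. Here $\tO$ hides a fixed power of $\log(N\kappa/\eps)$, and $\kappa$ is a given bound on the condition number of the weight matrix. Up to this factor, the cost of a step is optimal among deterministic algorithms that read the binary digits of the recurrence coefficients and evaluate the objective function. Bounds cubic in $r$ are proved for banded and for general weight matrices, the latter with quadratic preprocessing. They cover missing values, provided that the weight matrix stays positive definite on the tangent subspace.
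\end{abstract}

\section{Introduction}\label{sec:intro}
Suppose that an observed series $\X=(x_1,\ldots,x_N)^\T$ is the sum of noise and an unknown signal $\Sg=(s_1,\ldots,s_N)^\T$, which is a short sum of products of polynomials, exponentials and sinusoids. Such a signal obeys a generalized linear recurrence relation (GLRR)
\begin{equation}\label{eq:glrr}
a_1s_i+a_2s_{i+1}+\ldots+a_{r+1}s_{i+r}=0,\qquad i=1,\ldots,N-r,
\end{equation}
with a non-zero $\ba\in\R^{r+1}$; we always take $1\le r<N/2$. The solutions of \eqref{eq:glrr} form an $r$-dimensional space $\Z(\ba)$, called the image space. The union of these spaces is the set of series of rank at most $r$. Given a positive semidefinite weight matrix $\W$, the signal is estimated by minimizing
\begin{equation}\label{eq:wls}
f(\ba)=\min_{\Sg\in\Z(\ba)}\|\X-\Sg\|_\W^2,\qquad \|\Y\|_\W^2=\Y^\T\W\Y,
\end{equation}
over $\ba$. This is a Hankel structured low-rank approximation problem. It is not convex and is usually attacked by local iterations. Our subject is the cost and the accuracy of these iterations.

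\textbf{Known approaches to \eqref{eq:wls}.}
Usevich and Markovsky \cite{UM} combine variable projection with the Gauss--Newton method (VPGN). Their algorithm is fast when $\W^{-1}$ is banded. It factorizes a matrix with condition number $O(N^{2t})$, where $t$ is the largest multiplicity of a root of $g_\ba(z)=a_1+a_2z+\ldots+a_{r+1}z^r$ on the unit circle. Zvonarev and Golyandina \cite{ZG,ZG22} introduced the modified Gauss--Newton method (MGN), which projects directly onto $\Z(\ba)$ by means of a circulant matrix. If $\W$ or $\W^{-1}$ has $2p+1$ diagonals, an MGN iteration takes
\begin{equation}\label{eq:oldcost}
O(Nr^2+Np^2+rN\log N)
\end{equation}
flops, and the circulant has condition number $\Theta(N^t)$. Both methods pass through the whole series at every iteration.

The closest attempt to avoid these passes that we know is due to Hokanson \cite{Hok}. For unweighted exponential fitting, he projects the data onto a small subspace spanned by exponentials. The subspace is chosen by a heuristic, and its updates have a cost that depends on $N$. Moroz \cite{Mor} showed that, after quasi-linear preprocessing, a polynomial of high degree can be evaluated quickly through a piecewise polynomial approximation. This gives inner products of the data with single exponentials. However, exponentials with clustered roots are almost linearly dependent, so a direct use of these inner products needs an accuracy that grows with the size of the cluster.

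\textbf{The proposed approach.}
We keep the MGN step and change the way it is calculated. The series and the weight matrix are converted once into tables, which depend on neither $\ba$ nor $r$. For autoregressive noise of any order, this takes $\tO(N)$ bit operations. After that, the objective function and the step are obtained in $\tO(r^2)$ bit operations in place of \eqref{eq:oldcost}, with a backward error bound that holds for every location of the roots (Theorem~\ref{th:main}). The same is true for any stationary noise with a non-singular covariance matrix, if the normalized first column of its inverse is known. Theorem~\ref{th:lower} gives a lower bound that matches up to logarithmic factors. Other weight matrices are treated at a higher cost.

The construction rests on a basis of $\Z(\ba)$ with two properties. Its condition number is at most $4N$, whatever the multiplicities of the roots. Also, the Fourier transforms of all its vectors are close to piecewise polynomials on a common partition into $\tO(r)$ intervals. We show that such a basis can be found without visiting all $N$ frequencies.

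Several ingredients are known. The circulant description of $\Z(\ba)$ and the form of the tangent subspace come from \cite{ZG}. Pivoting in a Fourier-transformed Vandermonde matrix with high relative accuracy was used by Demmel \cite{Dem}. The selection of rows by exchanges that increase a determinant goes back at least to Knuth \cite{Knu}; see also \cite{GE}. Adaptively chosen nodes are used to stabilize rational approximation in \cite{FNTB}. Local expansions on a dyadic tree are the idea of the fast multipole method \cite{GR}. We treat Toeplitz-like matrices through their Cauchy-like form and its low-rank blocks, as in \cite{GKO,MRT} (see \cite{WEB} for Vandermonde least squares), with a recursive use of the Woodbury formula as in \cite{AD}.

\textbf{Comments on the cost model.}
We count bit operations of a random access machine. Real inputs are given by their binary expansions, and only the digits that are read are paid for. The data are scaled so that $\|\X\|\le1$ and $\|\W\|\le1$. The algorithms receive a tolerance $0<\eps<1/2$ and a conditioning bound $\kappa\ge1$, see \eqref{eq:kappa}. We write
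\[
\ell=\lceil\log_2(N\kappa/\eps)\rceil,\qquad \tO(A)=A\,\ell^{O(1)}.
\]
All implied constants are absolute, except in the condition numbers quoted from \cite{UM,ZG}, which refer to a fixed $\ba$.

\textbf{Structure of the paper.}
Section~\ref{sec:rational} describes image spaces by rational functions. Section~\ref{sec:optim} recalls the MGN step and states the main theorem. The basis is constructed in Section~\ref{sec:basis}, and the remaining algorithms are in Section~\ref{sec:alg}. Section~\ref{sec:comp} contains the comparison with earlier methods and the lower bound, and Section~\ref{sec:concl} sums up. The longer proofs are collected in the appendix.

\textbf{Main notation.}
The norm $\|\cdot\|$ is Euclidean or spectral. The system \eqref{eq:glrr} is written as $\mb Q^\T(\ba)\Sg=\mb 0$. The matrix $T_{r+1}(\Sg)=(s_{i+k-1})$ has size $(r+1)\times(N-r)$, and $\Sg$ has rank $r$ if this matrix does. The vector $\ba^2\in\R^{2r+1}$ is defined by $g_{\ba^2}=g_\ba^2$; thus $\Z(\ba)\subset\Z(\ba^2)$. We denote by $\Proj_{\mathcal L,\W}$ the $\W$-orthogonal projection onto $\mathcal L$, and by $\Proj_{\mathcal L}$ the ordinary one.

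The \emph{grid} consists of the points $z_j=\exp(2\pi\mathrm ij/N)$, $j=0,\ldots,N-1$. A function on the grid is identified with the vector of its values. The unitary Fourier transform is $(\F\Sg)_j=N^{-1/2}\sum_{i=1}^Ns_iz_j^{-i}$, and $\hW=\F\W\F^*$. The cyclic shift $\mb C$ acts by $(\mb C\Sg)_i=s_{i+1}$, where $s_{N+1}=s_1$. Hence $\F\mb C=\mb D\F$ with $\mb D=\diag(z_j)$. The matrix $\mb H$ has entries $1/(z_j-z_k)$ for $j\ne k$ and a zero diagonal. A complex number is \emph{short} if its real and imaginary parts are binary fractions with $O(\ell)$ digits before and after the point.

\section{Rational parameterization of low-rank series}\label{sec:rational}
\subsection{Image spaces in the frequency domain}
For polynomials $h$ and $q$, where $q$ has no roots on the grid, denote by $[h/q]$ the series with Fourier transform $h/q$.

\begin{lemma}\label{lem:fourier}
Let $\mb b\in\R^{n+1}$, $n<N$, and let $q=g_{\mb b}$ have no roots on the grid. Then the complexification of $\Z(\mb b)$ is $\{[h/q]:\deg h<n\}$. The real part of $[h/q]$ is obtained by taking the real parts of the coefficients of $h$.
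\end{lemma}
\begin{proof}
The first $N-n$ entries of $q(\mb C)\Sg$ form $\mb Q^\T(\mb b)\Sg$. The transform of the standard basis vector $\mb e_{N-k}$ is $N^{-1/2}z^k$. Therefore these entries vanish exactly when $q\,\F\Sg$ is a polynomial of degree less than $n$. The last claim follows from $[h/q]=\sqrt N\,q(\mb C)^{-1}\sum_kh_k\mb e_{N-k}$.
\end{proof}

\subsection{Dependence on the roots}
The image space can be very sensitive to the coefficients of the GLRR, but it is only mildly sensitive to the roots. For $\mb b\in\R^{n+1}$ we count $\infty$ as a root of $g_{\mb b}$ of multiplicity $n-\deg g_{\mb b}$. Roots are compared in the chordal distance $\chi(\lambda,\mu)=|\lambda-\mu|/\sqrt{(1+|\lambda|^2)(1+|\mu|^2)}$.

\begin{lemma}\label{lem:pert}
Let $\mb b,\mb b'\in\R^{n+1}$ be non-zero, $n<N$. Suppose that the roots of $g_{\mb b}$ and $g_{\mb b'}$ are paired so that the chordal distances sum to $\sigma$.
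\begin{enumerate}
\item We have $\|\Proj_{\Z(\mb b)}-\Proj_{\Z(\mb b')}\|\le3N\sigma$. The sine of the angle between $\mb b$ and $\mb b'$ is at most $3(n+1)\sigma$.
\item Let $\|\Y\|_\W^2\ge\|\Y\|^2/\kappa$ on $\Z(\mb b)$ and $24N\kappa\sigma\le1$. Then $\|\Y\|_\W^2\ge\|\Y\|^2/(2\kappa)$ on $\Z(\mb b')$, and
\[
\|\Proj_{\Z(\mb b),\W}\|\le\kappa,\quad\|\Proj_{\Z(\mb b'),\W}\|\le2\kappa,\quad
\|\Proj_{\Z(\mb b),\W}-\Proj_{\Z(\mb b'),\W}\|\le24N\kappa^2\sigma .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The proof is given in Section~\ref{pr:pert}.
\end{proof}

Thus it is safe to round the roots. Call $\ba$ \emph{normalized} if $|a_i|\le1$ for all $i$ and $a_\tau=-1$ for a given index $\tau$.

\begin{lemma}\label{lem:round}
Fix a constant $c$. For a normalized $\ba\in\R^{r+1}$, one can calculate in $\tO(r^2)$ bit operations the roots and the exact coefficients of a real polynomial $g=\prod_{i=1}^r(z-\lambda_i)$ with the following properties. The $\lambda_i$ are short, distinct and not on the unit circle. They can be paired with the roots of $g_\ba$ at chordal distances at most $2^{-c\ell}$.
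\end{lemma}
\begin{proof}
The proof is given in Section~\ref{pr:round}.
\end{proof}

Since the $\lambda_i$ are short, their moduli are at most $2^{O(\ell)}$. Their distances to each other and to the unit circle are at least $2^{-O(\ell)}$.

\section{Optimization}\label{sec:optim}
\subsection{The modified Gauss--Newton step}
Let $\ba$ be normalized. By \cite{ZG}, $\Z(\ba^2)$ is the tangent subspace to the set of series of rank $r$ at each of its points that lies in $\Z(\ba)$. We assume that
\begin{equation}\label{eq:kappa}
\|\Y\|_\W^2\ge\kappa^{-1}\|\Y\|^2\qquad\text{for all }\Y\in\Z(\ba^2).
\end{equation}
If $\W$ is positive definite and $\|\W\|=1$, this holds for every $\ba$ with $\kappa$ equal to the condition number of $\W$. For a singular $\W$, it is a quantitative form of the full-rank assumption under which the step is derived in \cite{ZG}.

Put $\Sg=\Proj_{\Z(\ba),\W}\X$ and $\Y=\Proj_{\Z(\ba^2),\W}\X$. Let $\mb M$ be the matrix $-T_{r+1}(\Sg)^\T$ without its $\tau$-th column, and let $\mb F$ be any solution of $\mb Q^\T(\ba)\mb F=\mb M$. The MGN step of \cite{ZG} is
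\begin{equation}\label{eq:mgn}
\Delta(\ba,\X)=\mathop{\mathrm{arg\,min}}_{\Delta\in\R^r}
\big\|\X-\Sg-(\mb I-\Proj_{\Z(\ba),\W})\mb F\Delta\big\|_\W .
\end{equation}
An iteration adds $\gamma\Delta(\ba,\X)$ to the entries of $\ba$ other than $a_\tau$, where $\gamma$ is found by a line search for $f$.

\begin{lemma}\label{lem:step}
If $\W$ is positive definite on $\Z(\ba^2)$ and $\Sg$ has rank $r$, then $\Delta(\ba,\X)$ is the unique solution of $\mb M\Delta=\mb Q^\T(\ba)\Y$.
\end{lemma}
\begin{proof}
The kernel of $T_{r+1}(\Sg)^\T$ is spanned by $\ba$, and $a_\tau\ne0$, so $\mb M$ has rank $r$. Hence the columns of $\mb F$ are independent modulo $\Z(\ba)$. They lie in $\Z(\ba^2)$, because the columns of $\mb M$ are segments of $-\Sg$ and obey the GLRR. Since $\dim\Z(\ba^2)=2r$, the columns of $(\mb I-\Proj_{\Z(\ba),\W})\mb F$ form a basis of the $\W$-orthogonal complement of $\Z(\ba)$ in $\Z(\ba^2)$. So the minimizer in \eqref{eq:mgn} satisfies $(\mb I-\Proj_{\Z(\ba),\W})\mb F\Delta=\Y-\Sg$. Multiply this by $\mb Q^\T(\ba)$.
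\end{proof}

\subsection{The main result}
We distinguish three classes of weight matrices.
\begin{itemize}
\item[(S)] Stationary noise: $\W$ is the inverse of a positive definite Toeplitz matrix and is specified by the vector $\mb w=\W\mb e_1/\sqrt{W_{11}}$. For an autoregression of order $p<N$ with coefficients $\phi_i$, this vector is $(1,-\phi_1,\ldots,-\phi_p,0,\ldots,0)^\T$ divided by the standard deviation of the innovations.
\item[(B)] Banded weights: $\W$ is positive semidefinite and $(2p+1)$-diagonal. This includes the matrices used in \cite{ZG} for missing values, with any pattern of gaps.
\item[(G)] General weights: $\W$ is any positive semidefinite matrix, given by its entries.
\end{itemize}

\begin{table}[ht]\centering
\caption{Costs in Theorem~\ref{th:main}, in bit operations}\label{tab:cost}
\smallskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}\hline
 & (S) & (B) & (G)\\\hline
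Preprocessing, once & $\tO(N)$ & $\tO(N(p+1))$ & $\tO(N^2)$\\\hline
One step & $\tO(r^2)$ & $\tO((r+p)^3)$ & $\tO(r^3)$\\\hline
\end{tabular}
\end{table}

\begin{theorem}\label{th:main}
Let $\|\X\|\le1$ and $\|\W\|\le1$. There are deterministic algorithms for preprocessing and for one step, with the costs in Table~\ref{tab:cost}. The preprocessing uses only $\X$, $\W$, $\kappa$ and $\eps$. For every $r<N/2$ and every normalized $\ba\in\R^{r+1}$ that satisfies \eqref{eq:kappa}, the step algorithm returns a number $\tilde f$ and rational vectors $\tilde\ba$ and $\widetilde\Delta$, with $\tilde a_\tau=-1$, such that:
\begin{enumerate}
\item $|\tilde f-f(\ba)|\le\eps$;
\item $\|\tilde\ba-\ba\|\le\eps$, $\;\|\Proj_{\Z(\tilde\ba),\W}-\Proj_{\Z(\ba),\W}\|\le\eps$ and $\|\Proj_{\Z(\tilde\ba^2),\W}-\Proj_{\Z(\ba^2),\W}\|\le\eps$;
\item for some real series $\widetilde\X$ with $\|\widetilde\X-\X\|\le\eps$, the series $\Proj_{\Z(\tilde\ba),\W}\widetilde\X$ has rank $r$ and $\widetilde\Delta=\Delta(\tilde\ba,\widetilde\X)$ exactly.
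\end{enumerate}
The signal estimate $\Proj_{\Z(\ba),\W}\X$ can be written out with error at most $\eps$ in $\tO(N)$ further bit operations.
\end{theorem}
\begin{proof}
The algorithms are constructed in Sections~\ref{sec:basis} and~\ref{sec:alg}, and the proof is completed in Section~\ref{pr:main}.
\end{proof}

\begin{remark}
The theorem also bounds the forward error. By items 2 and 3, the series $\Sg$ and $\Y$ change by at most $3\kappa\eps$ when $(\ba,\X)$ is replaced by $(\tilde\ba,\widetilde\X)$. Let the least singular value $\mu$ of $\mb M$ satisfy $\mu\ge6\sqrt r\kappa\eps$, and put $\Delta=\Delta(\ba,\X)$. Subtracting the two equations given by Lemma~\ref{lem:step}, we get $\|\widetilde\Delta-\Delta\|=O\big(r\kappa\eps(1+\|\Delta\|)/\mu\big)$.
\end{remark}

\section{Calculation of a well-conditioned basis}\label{sec:basis}
\subsection{Piecewise polynomial approximation}
A \emph{block} is a set $I=\{j_0,\ldots,j_0+|I|-1\}\subset\{0,\ldots,N-1\}$ such that $|I|$ is a power of two that divides $j_0$. We call $z_{j_0}$ its first point. Let $\E$ be a finite multiset of complex numbers. A block is \emph{smooth} for $\E$ if $|I|=1$ or
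\begin{equation}\label{eq:smooth}
\frac{|I|}{N}\Big(1+\sum_{e\in\E}\frac1{|z_{j_0}-e|}\Big)\le\frac1{100}.
\end{equation}
Start from the $O(\log N)$ maximal blocks and halve non-smooth blocks until none is left. Denote the resulting partition by $\mathcal P(\E)$. Adding points to $\E$ refines this partition. If $z_j\in\E$, then $\{j\}$ is one of its blocks, since $|z_{j_0}-z_j|\le2\pi|I|/N$ for $j\in I$.

\begin{lemma}\label{lem:smooth}
The partition $\mathcal P(\E)$ has $O((1+|\E|)\log^2N)$ blocks. Let $\varphi$ be a constant times a product of factors $(z-e)^{\pm1}$ over a submultiset of $\E$, and let $I$ be a smooth block with $|I|>1$. Then $|\varphi(z_j)|\le1.2\,|\varphi(z_{j_0})|$ for $j\in I$. On $I$, the function $j\mapsto\varphi(z_j)$ differs from its Taylor polynomial of degree $m-1$ at $j_0$ by at most $3\cdot2^{-m}|\varphi(z_{j_0})|$.
\end{lemma}
\begin{proof}
A non-smooth block of length $B$ satisfies
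\[
\frac BN+\sum_{e\in\E}\min\Big\{1,\frac{B}{N|z_{j_0}-e|}\Big\}>\frac1{100}.
\]
The first points of the blocks of length $B$ are separated by angles of at least $2\pi B/N$. So the $i$-th nearest of them to $e$ is at distance $\Omega((i-1)B/N)$. The sum of the left-hand side over all blocks of length $B$ is therefore $O(1+|\E|\log N)$. Summing over the $O(\log N)$ lengths bounds the number of halvings.

Put $z(w)=z_{j_0}\exp(2\pi\mathrm i|I|w/N)$ for complex $|w|\le2$. Then $|z(w)-z_{j_0}|\le14|I|/N$, and \eqref{eq:smooth} gives $\sum_e|z(w)-z_{j_0}|/|z_{j_0}-e|\le0.14$. Hence
\begin{equation}\label{eq:disc}
|\varphi(z(w))|\le\exp(0.14/0.86)\,|\varphi(z_{j_0})|\le1.2\,|\varphi(z_{j_0})|.
\end{equation}
By Cauchy's inequality, the coefficient of $w^\nu$ is at most $1.2\cdot2^{-\nu}|\varphi(z_{j_0})|$ in modulus. The points of $I$ correspond to $0\le w<1$.
\end{proof}

\subsection{Choice of interpolation nodes}
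Let $q$ be a monic real polynomial of degree $1\le n<N$ with no roots on the grid. For distinct grid points $\zeta_1,\ldots,\zeta_n$, called nodes, define
\begin{equation}\label{eq:lagr}
\rho(z)=\frac{\prod_{i=1}^n(z-\zeta_i)}{q(z)},\qquad c_k=\frac1{\rho'(\zeta_k)},\qquad
\varphi_k(z)=\frac{c_k\,\rho(z)}{z-\zeta_k}.
\end{equation}
Let $\mb L=(\varphi_k(z_j))\in\mathbb C^{N\times n}$. Its rows at the nodes form the identity matrix. By Lemma~\ref{lem:fourier}, the columns of $\F^*\mb L$ form a basis of the complexified image space of $q$.

\begin{algorithm}[ht]
\caption{Choice of the nodes}\label{alg:nodes}
\textbf{Input}: the roots of $q$.
\begin{algorithmic}[1]
\For{$k=1,\ldots,n$}
\State Take as $\zeta_k$ a grid point at which $\rho_{k-1}(z)=\prod_{i<k}(z-\zeta_i)/q(z)$ has at least half of its largest modulus on the grid.
\EndFor
\Loop
\State Find a grid point $z$ and an index $k$ with $|c_k\rho(z)|\ge\frac12\max_{i,j}|c_i\rho(z_j)|$.
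\State Calculate $|c_k\rho(z)|$ with relative error at most $0.1$. If the result is at most $3.5$, \Return the nodes. Otherwise replace $\zeta_k$ by $z$.
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:basis}
Algorithm~\ref{alg:nodes} stops after $O(n\log 2n)$ replacements. For the returned nodes, $\max_{k,j}|c_k\rho(z_j)|\le8$, and all singular values of $\mb L$ lie in $[1,4N]$. If the roots of $q$ are short and not on the unit circle, the algorithm can be performed in $\tO(n^2)$ bit operations. Multiple roots are allowed.
\end{theorem}
\begin{proof}
The proof is given in Section~\ref{pr:basis}.
\end{proof}

\section{Algorithms for the modified Gauss--Newton step}\label{sec:alg}
\subsection{Preprocessing}
A \emph{piece} is a vector that equals a polynomial in $j$ on an interval of indices and vanishes elsewhere. Its degree and the length of its coefficients are $\ell^{O(1)}$. \emph{High accuracy} means an absolute error of at most $2^{-\ell^c}$. The exponents in both definitions may be any constants fixed before the preprocessing.

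The basic device is simple. For a vector $\mb v$ with entries bounded by $N^{O(1)}$, round the entries to $\ell^{O(1)}$ digits and store the exact partial sums
\begin{equation}\label{eq:table}
\sum_{j\le k}j^\nu v_j,\qquad 0\le k<N,\quad 0\le\nu\le\ell^{O(1)}.
\end{equation}
This \emph{table} of $\mb v$ costs $\tO(N)$ bit operations. It gives the inner product of $\mb v$ with any piece to high accuracy in $\tO(1)$ bit operations. For class (S) we also need a standard separation of variables.

\begin{lemma}\label{lem:kernel}
Let $I$ and $I'$ be disjoint intervals of indices. On $I\times I'$, the kernel $1/(z_j-z_k)$ equals, to high accuracy, a sum of $\tO(1)$ products $u_jv_k$, where $\mb u$ and $\mb v$ are pieces with entries $O(N)$. This sum can be constructed in $\tO(1)$ bit operations.
\end{lemma}

\begin{proposition}\label{prop:tables}
After preprocessing with the cost in Table~\ref{tab:cost}, the following quantities are available to high accuracy.
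\begin{enumerate}
\item The numbers $\|\X\|_\W^2$ and $\mb u^*\F\W\X$, for any piece $\mb u$, in $\tO(1)$ bit operations.
\item The number $\mb u^*\hW\mb v$ for pieces $\mb u$, $\mb v$ on two equal or disjoint blocks. In classes (S) and (G) the cost is $\tO(1)$. In class (B) it is $\tO(p+1)$, provided that the block of $\mb v$ is smooth for the multiset of $p$ zeros.
\item In class (S), the vectors $\mb u^*\mb U$ and $\mb u^*\mb V$, for any piece $\mb u$, in $\tO(1)$ bit operations. Here $\mb U,\mb V\in\mathbb C^{N\times8}$ are fixed matrices of norm at most $N^{O(1)}$ with
\begin{equation}\label{eq:dispW}
\mb D\hW-\hW\mb D=\mb U\mb V^*.
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
The lemma and the proposition are proved in Section~\ref{pr:tables}.
\end{proof}

\subsection{Calculation of the weighted projection}
Let $\mb L$ be the matrix from Theorem~\ref{th:basis}. The $\W$-orthogonal projection of $\X$ onto the image space of $q$ has Fourier transform $\mb L\mb y$, where
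\begin{equation}\label{eq:normal}
\mb G\mb y=\bm\beta,\qquad\mb G=\mb L^*\hW\mb L,\qquad\bm\beta=\mb L^*\F\W\X .
\end{equation}
Thus $y_k$ is the value of this transform at $\zeta_k$.

\begin{proposition}\label{prop:proj}
Let $q$ have degree $n\le2r$ and be given by short roots that are not on the unit circle. Let $\|\Y\|_\W^2\ge\|\Y\|^2/(2\kappa)$ on its image space. For any fixed $c$, one can calculate $\bm\beta$, $\mb y$, and a representation of $\mb L\mb y$ as a sum of pieces on disjoint blocks, all with errors at most $2^{-c\ell}$, within the cost of one step in Table~\ref{tab:cost}.
\end{proposition}
\begin{proof}
The proof is given in Section~\ref{pr:proj}.
\end{proof}

\subsection{The step algorithm}
By Lemma~\ref{lem:step}, the step is determined by two projections. Algorithm~\ref{alg:step} recovers it from the numerators of their Fourier transforms, without forming the projections as series. The accuracies are specified in Section~\ref{pr:main}.

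\begin{algorithm}[ht]
\caption{MGN step from the tables}\label{alg:step}
\textbf{Input}: a normalized $\ba\in\R^{r+1}$ and the tables of Proposition~\ref{prop:tables}.
\begin{algorithmic}[1]
\State Calculate $g=\prod_i(z-\lambda_i)$ by Lemma~\ref{lem:round}. Write $g=\alpha\,g_{\tilde\ba}$ with $\tilde a_\tau=-1$.
\State For $q=g$ and $q=g^2$, choose the nodes by Algorithm~\ref{alg:nodes} and solve \eqref{eq:normal}. Using $q=g$, set $\tilde f=\|\X\|_\W^2-\mathrm{Re}\,\bm\beta^*\mb y$.
\State In both cases interpolate the values $y_kq(\zeta_k)$ at the nodes and take the real parts of the coefficients. This gives $h_1$ of degree less than $r$ and $h_2$ of degree less than $2r$.
\State Add a small real constant to $h_1$ so that all $h_1(\lambda_i)$ are separated from zero.
\State Find a real $\bm\delta\in\R^{r+1}$, $\delta_{r+1}=0$, such that $g_{\bm\delta}$ approximates the interpolant of the values $-h_2(\lambda_i)/h_1(\lambda_i)$ at the points $\lambda_i$.
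\State\Return $\tilde f$, $\tilde\ba$, and the vector $\widetilde\Delta$ obtained from $(\bm\delta+\delta_\tau\tilde\ba)/\alpha$ by deleting its $\tau$-th entry.
\end{algorithmic}
\end{algorithm}

The next iterate is formed from $\tilde\ba$ and $\widetilde\Delta$. Each trial point of the line search needs only lines 1 and 2.

\section{Comparison of algorithms}\label{sec:comp}
\subsection{Computational cost}
Consider autoregressive noise and $K$ evaluations of the step or of the objective function. They may come from different initial points and different ranks up to $r$. By Theorem~\ref{th:main}, their total cost, including the output of the final signal, is $\tO(N+Kr^2)$ bit operations. The algorithm of \cite{ZG} performs QR factorizations of $N\times r$ matrices in each evaluation, so it needs at least of order $KNr^2$ flops. In class (B) we have $(r+p)^3=O(Nr^2+Np^2)$. Thus the new bound never exceeds \eqref{eq:oldcost} by more than a power of $\ell$.

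The exponent of $r$ in class (S) cannot be lowered as long as the GLRR is specified by the digits of its coefficients.

\begin{theorem}\label{th:lower}
Let $\W=\mb I$, $\X=N^{-1/2}(1,\ldots,1)^\T$, $\eps<1/(8N)$ and $m=\lfloor(N-1)/r\rfloor\ge2$. Consider a deterministic algorithm that reads the binary digits of a normalized $\ba$ and returns $f(\ba)$ with error at most $\eps$. Whatever preprocessing of $\X$ and $\W$ is used, for some $\ba$ it reads at least $r\lfloor r\log_2m-\log_2(r+1)\rfloor$ digits.
\end{theorem}
\begin{proof}
Take the normalized $\ba$ with $g_\ba=\pm(1-z)^r/\binom r{\lfloor r/2\rfloor}$. Then $f(\ba)=0$. Write each of the $r$ entries other than $a_\tau$ as $\pm0.d_1d_2\ldots$ in binary. Changing one digit of weight at least $(r+1)m^{-r}$ gives a normalized $\ba'$ with $g_{\ba'}=g_\ba+\theta z^i$ and $|\theta|\ge(r+1)m^{-r}$.

Put $u(z)=m^{-r}(1+z+\ldots+z^{m-1})^r$. Since $\deg u<N-r$, the coefficient vector $\mb v\in\R^N$ of $g_{\ba'}u$ is orthogonal to $\Z(\ba')$. The coefficients of $u$ are non-negative with sum 1, and $g_\ba(z)u(z)=m^{-r}g_\ba(z^m)$. Hence $\|\mb v\|\le(r+1)m^{-r}+|\theta|\le2|\theta|$. Also $\mb v^\T\X=N^{-1/2}g_{\ba'}(1)u(1)=\theta/\sqrt N$. Therefore $f(\ba')\ge1/(4N)>2\eps$. The outputs for $\ba$ and $\ba'$ must differ, so on input $\ba$ the algorithm reads every such digit.
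\end{proof}

For $\eps=1/(9N)$ and $\kappa=1$ we have $\ell=O(\log N)$. The upper and lower bounds then differ only by a power of $\log N$.

\subsection{Stability}
The condition numbers $O(N^{2t})$ of VPGN and $\Theta(N^t)$ of MGN grow with the multiplicity, and their constants depend on $\ba$. In Algorithm~\ref{alg:step}, the basis has condition number at most $4N$, and the system \eqref{eq:normal} has condition number at most $32N^2\kappa$, for every admissible $\ba$. These bounds give no gain for a fixed $\ba$ with $t\le1$. Their advantage is that they are uniform. As a result, the tables and line 2 of the algorithm need only $\ell^{O(1)}$ digits, independently of $r$ and $t$. Numbers with $O(r\ell)$ digits occur only in the conversions between roots, values and coefficients of polynomials of degree at most $2r$. Theorem~\ref{th:lower} shows that long coefficients cannot be avoided.

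\section{Conclusion}\label{sec:concl}
After preprocessing, a modified Gauss--Newton step need not pass through the series. Under condition \eqref{eq:kappa}, its cost depends on $N$ only through logarithms, and its backward error does not depend on the multiplicities or the separation of the roots. In class (S), the cost $\tO(r^2)$ is optimal up to logarithmic factors in the sense of Theorem~\ref{th:lower}.

These are complexity results. We have not optimized the powers of $\ell$, and we report no numerical experiments. The results concern single steps, and they give no bound on the number of iterations or on the quality of the local minimum. A matrix $\W$ with a banded but non-Toeplitz inverse is in general covered only by class (G). We do not know whether the cubic bounds in classes (B) and (G) can be made quadratic.

\appendix
\section{Known results on polynomials}\label{sec:known}
Below, $\|h\|_1$ is the sum of the moduli of the coefficients of $h$. Costs are in bit operations, up to factors polylogarithmic in the stated bound.
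\begin{itemize}
\item[(P1)] Let $h$ have degree $n$, leading coefficient $h_n$, and all its roots $x_i$ in the closed unit disc. Let $b\ge\max(7n,n\log_2n)$. From an approximation of $h$ with relative error $2^{-O(b)}$, one can find at cost $nb$ numbers $\hat x_i$ with $\|h-h_n\prod_i(x-\hat x_i)\|_1\le2^{-b}\|h\|_1$ (Pan \cite{Pan}; see \cite[Theorem 2]{MSW}). After renumbering, $|\hat x_i-x_i|<9\cdot2^{-b/n}$ (Sch\"onhage; see \cite[Theorem 6]{KS}).
\item[(P2)] Let $|x_1|,\ldots,|x_n|\le2^\Gamma$, $\Gamma\ge1$. A polynomial $h$ of degree at most $n$ with $\|h\|_1\le2^b$ can be evaluated at all $x_i$ with error $2^{-b}$ at cost $n(b+n\Gamma)$. The same cost and error hold for calculating the coefficients of $h(x_1+x)$. They also hold for interpolation of values of modulus at most $2^b$, if $\prod_{k\ne i}|x_i-x_k|\ge2^{-b}$ for all $i$. See \cite{Kir} and \cite[Theorem 9, Sections 3.1 and 3.2]{KS}.
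\end{itemize}

\section{Proofs of the statements}
\subsection{Proof of Lemma~\ref{lem:pert}}\label{pr:pert}
We move one root at a time, allowing complex coefficients. Write the two polynomials as $(\beta z-\alpha)q_0$ and $(\beta'z-\alpha')q_0$, where $(\alpha,\beta)$ and $(\alpha',\beta')$ are unit vectors. The chordal distance $\chi$ between the roots is the sine of the angle between these vectors. So the phases can be chosen to give $|\alpha-\alpha'|+|\beta-\beta'|\le2\chi$.

Up to complex conjugation, the orthogonal complement of the first image space consists of the coefficient vectors of $u=(\beta z-\alpha)v$, where $v=q_0v_0$ and $\deg v_0<N-n$. Recover $v$ from $u$ by division, starting from the highest coefficient if $|\beta|\ge|\alpha|$ and from the lowest one otherwise. This is a convolution with at most $N$ numbers of modulus at most $\sqrt2$. Hence $\|v\|\le\sqrt2N\|u\|$. The polynomial $(\beta'z-\alpha')v$ belongs to the second complement and differs from $u$ by at most $2\sqrt2N\chi\|u\|$. The complements have equal dimensions, so their projections differ by at most $3N\chi$. Summing over the roots proves the first bound. The bound on the angle is its special case $N=n+1$.

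For item 2, let $\mb P$ and $\mb P'$ be the two orthogonal projections and $\omega=3N\sigma\le1/(8\kappa)$. Put $\mb A=\mb P\W\mb P+\mb I-\mb P$, and define $\mb A'$ in the same way. Then $\mb A\succeq\kappa^{-1}\mb I$ and $\|\mb A-\mb A'\|\le3\omega$, so $\mb A'\succeq(2\kappa)^{-1}\mb I$. The weighted projections are $\mb A^{-1}\mb P\W$ and $(\mb A')^{-1}\mb P'\W$. Their norms are at most $\kappa$ and $2\kappa$, and they differ by at most $6\kappa^2\omega+2\kappa\omega\le8\kappa^2\omega$.\qed

\subsection{Proof of Lemma~\ref{lem:round}}\label{pr:round}
First we map the roots into the unit disc. Let $A=\max_{|z|=1}|g_\ba(z)|$, so that $1\le A\le r+1$. Bernstein's inequality and the maximum principle give $|g_\ba'(z)|\le\mathrm e\,rA$ for $|z|\le1+1/r$. Evaluate $g_\ba$ with a small absolute error on a $1/(10r)$-net of the circle, formed by $O(r)$ short points of the closed unit disc. This gives a point $w$ with $|g_\ba(w)|\ge A/2$. No root lies within $1/(6r)$ of $w$.

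Let $R\in[6r,12r]$ be a power of two. The polynomial $x^rg_\ba(w+1/(Rx))$ has degree $r$, leading coefficient $g_\ba(w)$, and all its roots in the unit disc. The map $x\mapsto w+1/(Rx)$ takes them to the roots of $g_\ba$, including the infinite ones, and its chordal Lipschitz constant is $O(r)$. Apply (P2) and (P1) with $b=O(r\ell)$. We obtain points $\mu_i$ within chordal distance $\eta=2^{-c'\ell}$ of the roots of $g_\ba$, where $c'$ is any constant we choose.

Next we restore the symmetry under conjugation. The function $y(\mu)=\mathrm{Im}\,\mu/(1+|\mu|^2)$ is a Cartesian coordinate on the Riemann sphere of diameter 1, so it is 1-Lipschitz for $\chi$. One of the numbers $3\eta,6\eta,\ldots,3(r+1)\eta$, say $y_0$, differs from every $|y(\mu_i)|$ by more than $\eta$. Each root and its approximation then lie in the same one of the regions $y>y_0$, $|y|<y_0$, $y<-y_0$. Keep the approximations in the first region. Replace those in the third region by the conjugates of those in the first; this is legitimate because $g_\ba$ is real. Move those in the middle region onto the extended real line. The errors are now $O(r\eta)$.

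Finally, replace in turn each real point and each conjugate pair by a short finite point or pair of the same kind within distance $\eta$, avoiding the unit circle and the points already chosen. This is possible because a horizontal line contains at most $r+2$ forbidden points. For large $c'$, the errors are at most $2^{-c\ell}$. The coefficients of $g$ have $O(r\ell)$ digits and are found exactly by a balanced product tree in $\tO(r^2)$ bit operations.\qed

\subsection{Proof of Theorem~\ref{th:basis}}\label{pr:basis}
\emph{Number of replacements.} For a tuple $\xi$ of $n$ grid points put
\[
V(\xi)=\frac{\prod_{i<k}|\xi_i-\xi_k|}{\prod_k|q(\xi_k)|}.
\]
Let $\zeta^0$ be the nodes chosen in the first loop. They are distinct, because $n<N$ and so no $\rho_{k-1}$ vanishes on the whole grid. The numerators of $\rho_0,\ldots,\rho_{n-1}$ are monic of degrees $0,\ldots,n-1$. Hence $V(\xi)=|\det(\rho_{k-1}(\xi_i))|$. For $\xi=\zeta^0$ this matrix is triangular. By Hadamard's inequality, every $\xi$ satisfies
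\[
V(\xi)\le\prod_{k=1}^n2\sqrt n\,|\rho_{k-1}(\zeta_k^0)|=(2\sqrt n)^nV(\zeta^0).
\]
Replacing $\zeta_k$ by $z$ multiplies $V$ by $|\varphi_k(z)|\ge|c_k\rho(z)|/2\ge3/2$. So there are $O(n\log2n)$ replacements. At the end $|c_k\rho(z)|\le4$ for the chosen pair, and the maximum over all pairs is at most 8.

\emph{Singular values.} The lower bound holds because $\mb L$ contains the identity matrix. Let $\mb J$ consist of the columns of the $N\times N$ identity matrix that correspond to the nodes. Since $\rho$ vanishes at the nodes,
\[
\mb L=\mb J+\diag(\rho(z_j))\,\mb H\mb J\,\diag(c_k).
\]
The matrix $\mb D\mb H$ is a circulant with eigenvalues $\sum_{d=1}^{N-1}z_d^\nu/(1-z_d)$, $\nu=1,\ldots,N$. Each of these numbers exceeds the previous one by 1, and their sum is zero. So they equal $\nu-(N+1)/2$, and $\|\mb H\|=(N-1)/2$. Hence $\|\mb L\|\le1+4(N-1)\le4N$.

\emph{Cost.} Let $\E$ consist of the roots of $q$, with multiplicities, and all nodes chosen so far, including the discarded ones. Then $|\E|=O(n\log2n)$. The partition $\mathcal P(\E)$ is only refined during the run, so $\tO(n)$ blocks are created in total. For each current block, store the sum in \eqref{eq:smooth} and the value of the current $\rho_{k-1}$ or $\rho$ at its first point. If that point is a node, omit the vanishing factor. Nodes form blocks of length one, so in the second loop the value stored at $\zeta_k$ is $1/c_k$.

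A new block is initialized in $\tO(n)$ arithmetic operations. Adding or replacing a node takes $O(1)$ operations per block. By Lemma~\ref{lem:smooth}, the maximum over the first points is within a factor $1.2$ of the maximum over the grid. So each search in the algorithm takes $\tO(n)$ operations, and the total is $\tO(n^2)$.

Every non-zero difference $z_j-e$, $e\in\E$, has modulus between $2^{-O(\ell)}$ and $2^{O(\ell)}$. Apart from forming these differences, we only multiply, divide, take moduli and add positive numbers. Floating-point numbers with $\ell^{O(1)}$ digits in the mantissa and the exponent therefore give all stored values with relative error $2^{-\ell^c}$, for any fixed $c$. The margins in the constants of Algorithm~\ref{alg:nodes} and Lemma~\ref{lem:smooth} absorb the inexact comparisons.\qed

\subsection{Proofs of Lemma~\ref{lem:kernel} and Proposition~\ref{prop:tables}}\label{pr:tables}
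\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
Subdivide the square $[0,2^{\lceil\log_2N\rceil})^2$ dyadically, discarding the squares that miss $I\times I'$. Stop at a square with corner $(j_0,k_0)$ and side $B$ if $B=1$ or if the distance from $j_0-k_0$ to $N\mathbb Z$ is at least $20B$. A square that is subdivided contains a pair $(j,k)\in I\times I'$ at cyclic distance less than $21B$. The intervals are disjoint, so $j$ and $k$ are within $21B$ of endpoints of $I$ and $I'$. Hence $O(1)$ squares of each size are subdivided, and there are $O(\log N)$ final squares.

On a final square with $B>1$, put $j=j_0+Bw$ and $k=k_0+Bw'$ with complex $|w|,|w'|\le2$. Since $B\le N/40$, the modulus of $z_k$ is bounded below by a positive constant. The argument of $z_j/z_k$ stays at least $32\pi B/N$ away from $2\pi\mathbb Z$. So the kernel is analytic and $O(N)$ on this bidisc, and its Taylor coefficient at $w^\mu(w')^\nu$ is $O(N2^{-\mu-\nu})$. Truncation at degree $b+O(\log N)$ in each variable gives error $2^{-b}$. Each term, restricted to the intersection of the square with $I\times I'$, is a product of two pieces. Squares with $B=1$ are single entries.
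\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tables}]
All Fourier transforms and Toeplitz products below are performed by the fast Fourier transform with $\ell^{O(1)}$ digits. For item 1, calculate $\W\X$ (by \eqref{eq:GS} in class (S)), and store $\X^\T\W\X$ and the table of $\F\W\X$.

\emph{Class (G).} Calculate $\hW$ and store the two-dimensional partial sums of $j^\mu k^\nu\widehat W_{jk}$.

\emph{Class (B).} The matrix $\W$ is a sum of products of diagonal matrices with $\mb C^s$, $|s|\le p$. Hence $\widehat W_{jk}=\sum_{|s|\le p}\omega^{(s)}_{j-k}z_k^s$, where each $N$-periodic sequence $\omega^{(s)}$ is obtained by one Fourier transform. Store the tables of these sequences on the range $|d|<N$. By Lemma~\ref{lem:smooth}, on the block of $\mb v$ we may replace $z_k^s$ by a polynomial in $k$, to high accuracy. It remains to evaluate $2p+1$ sums of the form
\[
\sum_{j\in I,\,k\in I'}u(j)\,\omega_{j-k}\,v(k)=\sum_d\omega_d\sum_{k\in I'\cap(I-d)}u(k+d)\,v(k),
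\]
where $u$ and $v$ are polynomials. The range of $d$ splits into at most three intervals on which both limits of the inner sum are linear in $d$. On each of them the inner sum is a polynomial in $d$, which is found from the formulas for sums of powers in $\tO(1)$ bit operations. The outer sum is then read from a table.

\emph{Class (S).} The Gohberg--Semencul formula \cite{GS} states that
\begin{equation}\label{eq:GS}
\W=\mb T_1\mb T_1^\T-\mb T_2\mb T_2^\T,
\end{equation}
where $\mb T_1$ and $\mb T_2$ are lower triangular Toeplitz matrices with first columns $\mb w$ and $(0,w_N,\ldots,w_2)^\T$. We have $\|\mb w\|\le1$, because $\W^2\preceq\W$. For a Toeplitz matrix $\mb T$, the commutator $\mb C\mb T-\mb T\mb C$ vanishes outside its last row and first column. By the product rule for commutators, $\mb C\W-\W\mb C$ is an explicit sum of eight matrices of rank at most one. So $\mb U$ and $\mb V$ in \eqref{eq:dispW} are obtained by $O(1)$ Toeplitz products and Fourier transforms. Their tables give item 3.

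For $j\ne k$ we have $\widehat W_{jk}=\sum_{s=1}^8U_{js}\overline{V_{ks}}/(z_j-z_k)$. For disjoint blocks, Lemma~\ref{lem:kernel} therefore reduces $\mb u^*\hW\mb v$ to $\tO(1)$ inner products of pieces with columns of $\mb U$ and $\mb V$.

For equal blocks we store the sums $\sum_{j,k\in I}j^\mu k^\nu\widehat W_{jk}$ for all $O(N)$ blocks $I$. The diagonal of $\hW$ is $\hW\mb 1$ minus the off-diagonal row sums, where $\mb 1$ is the vector of ones. These row sums need eight multiplications by $\mb H$, which is a diagonal matrix times a circulant. This settles the blocks of length one in $\tO(N)$ bit operations. The sum for a longer block consists of the two sums for its halves and two sums over disjoint blocks. Each stored number accumulates $O(N)$ errors, which costs $O(\log N)$ additional digits.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:proj}}\label{pr:proj}
By Theorem~\ref{th:basis},
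\begin{equation}\label{eq:G}
(2\kappa)^{-1}\mb I\preceq\mb G\preceq16N^2\mb I.
\end{equation}
Rescale $\rho$ and $\mb c=(c_k)$ by reciprocal factors so that $\max_k|c_k|=1$. This does not change $\mb L$, and the vector $\bm\rho=(\rho(z_j))$ now has entries of modulus at most 8.

\emph{Compression.} Take the multiset $\E$ from Section~\ref{pr:basis} and add the point 0 to it, $p+1$ times in class (B) and once otherwise. By Lemma~\ref{lem:smooth}, the columns of $\mb L$ and the vectors $\bm\rho$ and $\mb D^{-1}\bm\rho$ are, to high accuracy, polynomials of degree less than $m=\ell^{O(1)}$ on each block of $\mathcal P(\E)$. On blocks of length one we use their values.

All these polynomials are found in $\tO(n)$ bit operations per block. To expand $\rho(z(w))/\rho(z_{j_0})$, multiply the truncated series of its $2n$ factors $((z(w)-e)/(z_{j_0}-e))^{\pm1}$. By \eqref{eq:disc}, the moduli of the coefficients of any subproduct sum to at most $2.4$. An error made in one multiplication is later multiplied only by such a subproduct, so the errors add up with at most this factor. Each $\varphi_k$, and $\rho(z)/z$, needs one more factor and a scaling.

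Let $\mb B$ be the $N\times M$ matrix whose columns are the pieces $j^\nu$, $\nu<m$, on the blocks of $\mathcal P(\E)$. Then $M=\tO(r+p)$ in class (B) and $M=\tO(r)$ otherwise. We have expressed the above vectors as combinations of the columns of $\mb B$, with coefficients bounded by $2^{\ell^{O(1)}}$. Proposition~\ref{prop:tables} gives $\mb B^*\hW\mb B$ and $\mb B^*\F\W\X$ with enough digits to compensate for the size of these coefficients. The cost is $\tO(M^2(p+1))$ in class (B) and $\tO(M^2)$ otherwise. In particular, we obtain $\bm\beta$ to high accuracy.

\emph{Classes (B) and (G).} Form $\mb G$ to high accuracy by matrix multiplication in $\tO(M^2n)$ bit operations, and solve \eqref{eq:normal} by the Cholesky factorization. By \eqref{eq:G} and the backward stability of this factorization \cite[Chapter 10]{Hig}, $\ell^{O(1)}$ digits suffice.

\emph{Class (S): the matrix.} Let $\mb D_\zeta=\diag(\zeta_k)$. By \eqref{eq:lagr}, $\mb D\mb L-\mb L\mb D_\zeta=\bm\rho\,\mb c^\T$. Take the adjoint and multiply it by $\mb D_\zeta$ on the left and by $\mb D$ on the right. This gives $\mb D_\zeta\mb L^*-\mb L^*\mb D=\mb D_\zeta\bar{\mb c}\,\bm\rho^*\mb D$. Together with \eqref{eq:dispW}, we obtain
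\begin{equation}\label{eq:dispG}
\mb D_\zeta\mb G-\mb G\mb D_\zeta=(\mb D_\zeta\bar{\mb c})(\mb L^*\hW\mb D^{-1}\bm\rho)^*
+(\mb L^*\mb U)(\mb L^*\mb V)^*+(\mb L^*\hW\bm\rho)\,\mb c^\T .
\end{equation}
The right-hand side is a sum of ten outer products of vectors of norm at most $N^{O(1)}$. These vectors, and also $\mb G\mb 1=\mb L^*\hW(\mb L\mb 1)$, are found to high accuracy by $O(1)$ matrix--vector products in the compressed form, using item 3 of Proposition~\ref{prop:tables}. Division by $\zeta_i-\zeta_k$, whose modulus is at least $4/N$, gives the off-diagonal entries of $\mb G$. The vector $\mb G\mb 1$ then gives the diagonal. The cost is $\tO(r^2)$.

\emph{Class (S): the inverse.} Order the nodes by their grid indices. We invert recursively a principal submatrix $\mb A$ of $\mb G$ on $n'$ consecutive nodes; the case $n'=1$ is trivial. Split the nodes into two halves, and let $\mb A_0$ be the corresponding block diagonal part of $\mb A$. Two independent recursive calls give $\mb A_0^{-1}$. The halves lie in disjoint intervals of indices. So \eqref{eq:dispG} and Lemma~\ref{lem:kernel} give matrices $\mb P$ and $\mb R$, with $\tO(1)$ columns and norms at most $2^{O(\ell)}$, such that $\mb A_1=\mb A_0+\mb P\mb R^*$ equals $\mb A$ to high accuracy. Apply the Woodbury formula
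\begin{equation}\label{eq:wood}
\mb A_1^{-1}=\mb A_0^{-1}-(\mb A_0^{-1}\mb P)\,(\mb I+\mb R^*\mb A_0^{-1}\mb P)^{-1}(\mb R^*\mb A_0^{-1}).
\end{equation}
The middle matrix has order $\tO(1)$ and can be inverted in exact rational arithmetic and then rounded. Thus \eqref{eq:wood} costs $\tO((n')^2)$, and the whole recursion costs $\tO(n^2)$.

By \eqref{eq:G}, the inverses of $\mb A$, $\mb A_0$ and $\mb A_1$ have norms $O(\kappa)$ at every level. The middle inverse in \eqref{eq:wood} equals $\mb I-\mb R^*\mb A_1^{-1}\mb P$, so its norm is at most $2^{O(\ell)}$. Consequently, an error in $\mb A_0^{-1}$ below a threshold $2^{-O(\ell)}$ is amplified by \eqref{eq:wood} at most $2^{O(\ell)}$ times. Let all local errors be at most $2^{-b}$, and let $e_s$ be the largest error of an inverse at depth $s$. Then $e_s\le2^{O(\ell)}(e_{s+1}+2^{-b})$. The depth is $O(\ell)$, so a suitable $b=O(\ell^2)$ keeps all errors below the threshold and gives $\mb G^{-1}$, and hence $\mb y$, with the required accuracy.

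In all classes, the representation of $\mb L\mb y$ is obtained by combining the compressed columns of $\mb L$, in $\tO(Mn)$ bit operations.\qed

\subsection{Proof of Theorem~\ref{th:main}}\label{pr:main}
\emph{Lines 1 and 2 of Algorithm~\ref{alg:step}.} Apply Lemma~\ref{lem:round} with a large constant $c$. Then apply Lemma~\ref{lem:pert} to the pairs $(g_\ba,g)$ and $(g_\ba^2,g^2)$, with $\sigma\le2r2^{-c\ell}$. Since $\|\ba\|\le\sqrt{r+1}$ and $a_\tau=-1$, the bound on the angle shows that $\tilde\ba$ is well defined and $\|\tilde\ba-\ba\|=O(r^2\sigma)$. For large $c$, we obtain item 2 with $\eps/2$ in place of $\eps$. We also obtain \eqref{eq:kappa} for $\tilde\ba$ with $2\kappa$ in place of $\kappa$.

Put $\Proj_1=\Proj_{\Z(\tilde\ba),\W}$ and $\Proj_2=\Proj_{\Z(\tilde\ba^2),\W}$. Proposition~\ref{prop:proj} applies to $g$ and to $g^2$. Since $f(\ba)=\X^\T\W(\mb I-\Proj_{\Z(\ba),\W})\X$, we have $|f(\tilde\ba)-f(\ba)|\le\eps/2$. Also $f(\tilde\ba)=\|\X\|_\W^2-\bm\beta^*\mb y$ for $q=g$, which proves item 1. Evaluating the pieces of $\mb L\mb y$ and applying $\F^*$ proves the last claim of the theorem.

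\emph{Lines 3--5.} The coefficients of $g$ are bounded by $2^{O(r\ell)}$, and $|g|\ge2^{-O(r\ell)}$ on the unit circle. Therefore a change of $2^{-Cr\ell}$ in the coefficients of $h_1$ or $h_2$, with a large constant $C$, changes $[h_1/g]$ or $[h_2/g^2]$ by at most $\eps/(100\kappa)$. Treat the calculated $\mb y$ as exact. The interpolant $h$ of the values $y_kq(\zeta_k)$ satisfies $h/q=\mb L\mb y$ on the grid, so the error in $\mb y$ is amplified at most $4N$ times. By Lemma~\ref{lem:fourier}, taking real parts does not increase the error.

Put $\theta=2^{-Cr\ell}$ and calculate all $h_1(\lambda_i)$ with error at most $\theta$. One of the numbers $0,4\theta,\ldots,4r\theta$ is at distance at least $2\theta$ from all the calculated values of $-h_1(\lambda_i)$, because each value excludes at most one number. Add it to $h_1$. Now $|h_1(\lambda_i)|\ge\theta$ for all $i$.

Let $d$ be the exact interpolant in line 5, of degree less than $r$. It is real, because $h_1$ and $h_2$ are real and the set of the $\lambda_i$ is closed under conjugation. The polynomial $h_2+h_1d$ vanishes at all $\lambda_i$. So it equals $ug$ for a real polynomial $u$ of degree less than $r$. Calculate $g_{\bm\delta}$ within $2^{-C'r\ell}$ of $d$, where $C'$ is much larger than $C$. For the analysis only, define
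\[
h_2'=ug-h_1g_{\bm\delta}=h_2+h_1(d-g_{\bm\delta}),\qquad\Sg'=[h_1/g],\qquad\Y'=[h_2'/g^2].
\]
Then $\Sg'\in\Z(\tilde\ba)$ and $\Y'\in\Z(\tilde\ba^2)$ are real. With sufficiently large constants,
\begin{equation}\label{eq:close}
\|\Sg'-\Proj_1\X\|\le\frac\eps{4\kappa},\qquad\|\Y'-\Proj_2\X\|\le\frac\eps{4\kappa}.
\end{equation}
Each evaluation or interpolation above involves $O(r)$ points of modulus at most $2^{O(\ell)}$ at mutual distances at least $2^{-O(\ell)}$. The values are bounded by $2^{O(r\ell)}$, and the required error is $2^{-O(r\ell)}$. By (P2), these lines cost $\tO(r^2)$ bit operations. The same bound holds for the exact rational arithmetic in line 6.

\emph{The backward error.} Define
\[
\widetilde\X=\X+(\Sg'-\Proj_1\X)+(\mb I-\Proj_1)(\Y'-\Proj_2\X).
\]
By \eqref{eq:close} and $\|\Proj_1\|\le2\kappa$, we have $\|\widetilde\X-\X\|\le\eps$. Since $\Proj_1\Proj_2=\Proj_2\Proj_1=\Proj_1$,
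\[
\Proj_1\widetilde\X=\Sg',\qquad\Proj_2\widetilde\X=\Y'+(\Sg'-\Proj_1\Y')\in\Y'+\Z(\tilde\ba).
\]
All $r$ residues of $h_1/g$ are non-zero, and $[1/(z-\lambda_i)]$ is a non-zero multiple of $(1,\lambda_i,\ldots,\lambda_i^{N-1})^\T$. So $T_{r+1}(\Sg')$ is a product of two Vandermonde matrices of rank $r$ with a non-singular $r\times r$ diagonal matrix between them. Thus $\Sg'$ has rank $r$.

The Fourier transform of $g(\mb C)\Y'+g_{\bm\delta}(\mb C)\Sg'$ is $(h_2'+h_1g_{\bm\delta})/g=u$. As in Lemma~\ref{lem:fourier}, the first $N-r$ entries of this series vanish. Using $T_{r+1}(\Sg')^\T\tilde\ba=\mb 0$, we get
\[
\mb Q^\T(\tilde\ba)\Proj_2\widetilde\X=\mb Q^\T(\tilde\ba)\Y'
=-\alpha^{-1}T_{r+1}(\Sg')^\T\bm\delta
=-T_{r+1}(\Sg')^\T\,\frac{\bm\delta+\delta_\tau\tilde\ba}{\alpha}.
\]
The $\tau$-th entry of $\bm\delta+\delta_\tau\tilde\ba$ is zero. So the right-hand side is $\mb M\widetilde\Delta$, where $\mb M$ is built from $\Sg'$. Lemma~\ref{lem:step}, whose proof uses only $\tilde a_\tau\neq0$ from the normalization, gives $\widetilde\Delta=\Delta(\tilde\ba,\widetilde\X)$.\qed

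\end{document}
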